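# A Universal Sequence of Step-Sizes Which Accelerates the Local Convergence of the Peters–Walker Procedure for a Mixture of Normal Distributions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Suppose that observations $x_1,\dots,x_N\in\mathbb R^n$ are to be fitted by a density

$$p(x)=\sum_{i=1}^m\alpha_ip_i(x),\qquad \alpha_i>0,\quad\sum_{i=1}^m\alpha_i=1,$$

where $p_i$ is normal with mean $\mu_i$ and covariance matrix $\Sigma_i$. All of the parameters $\theta=\{\alpha_i,\mu_i,\Sigma_i\}_{i=1,\dots,m}$ are unknown. Put $w_i=\alpha_ip_i/p$. The critical points of the log-likelihood function $L=\sum_\nu\log p(x_\nu)$ are the solutions of

$$\alpha_i=A_i(\theta)\equiv\frac1N\sum_{\nu=1}^N w_i(x_\nu),\tag{1.a}$$

$$\mu_i=M_i(\theta)\equiv\frac1{NA_i}\sum_{\nu=1}^N w_i(x_\nu)\,x_\nu,\tag{1.b}$$

$$\Sigma_i=S_i(\theta)\equiv\frac1{NA_i}\sum_{\nu=1}^N w_i(x_\nu)(x_\nu-\mu_i)(x_\nu-\mu_i)^T.\tag{1.c}$$

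Write these equations as $\theta=\Phi_1(\theta)$, and set $\Phi_\epsilon(\theta)=(1-\epsilon)\theta+\epsilon\Phi_1(\theta)$.

Peters and Walker [15] proved that, for $0<\epsilon<4/[m(n+1)(n+2)]$, iteration of $\Phi_\epsilon$ converges locally to the consistent maximum-likelihood estimate with probability tending to 1. An attraction of their theorem is that the step-size can be chosen with no knowledge of the mixture or the sample. In [16] they extended the range to $0<\epsilon<2$. The case $\epsilon=1$ is, to first order, the EM algorithm [7], [17], [19].

Convergence can nevertheless be very slow. It is governed by the least eigenvalue $\lambda\in(0,1]$ of $I-\nabla\Phi_1$ at the estimate, which we call the *gap*. The gap is small when the components overlap. Even the best constant step-size, which depends on $\lambda$, needs on the order of $1/\lambda$ iterations for each digit of accuracy. The finite-sample theorems of Kwon and Caramanis [13] and of Bing, Kong, and Li [5] concern separated components, for which this difficulty does not arise. The usual remedies add line searches, conjugate directions, or extrapolations computed from the data [10], [12], [18].

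Step-sizes which vary in a prescribed way have been studied in other settings. For linear problems with known $\lambda$, the Chebyshev steps of Young [20] reduce $1/\lambda$ to $\lambda^{-1/2}$. Lebedev and Finogenov [14] and Agarwal, Goel, and Zhang [1] showed how to order these steps so as to limit the growth of perturbations. For gradient descent on strongly convex functions with condition number $1/\lambda$, Altschuler and Parrilo obtained about $\lambda^{-0.786}$ in general [2] and $\lambda^{-1/2}$ for separable functions [3], with steps depending on $\lambda$. Zhang, Lee, Du, and Chen [21] obtained about $\lambda^{-0.893}$ with a guarantee at every stopping time. These last three results are global ones for convex problems.

We show here that one sequence of step-sizes, independent of $m$, $n$, $N$, the sample, and $\lambda$, accelerates the Peters–Walker procedure near every local maximum of $L$ with negative-definite Hessian. For any fixed $a>1$, the sequence can be chosen so that the number of iterations per digit is asymptotically

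$$O\big(\lambda^{-1/2}\log^a(e/\lambda)\big).$$

Although the step-sizes are unbounded, the result holds on a ball whose radius is one sixteenth of that given by the usual contraction estimate for $\epsilon=1$.

We also show that $a=1$ is impossible when $m\ge2$. More precisely, a positive nondecreasing function $r(\lambda)$ can be guaranteed as an exponential rate of convergence for all small gaps if and only if

$$\int_0^1 r(t)\,t^{-3/2}\,dt<\infty.\tag{2}$$

The necessity of (2) persists if momentum terms or restarts are allowed, provided that their coefficients are fixed in advance.

Condition (2) is, after a change of variable, that of Ivanov and Totik [11] for the existence of fast decreasing polynomials. The reduction of lower bounds for prescribed methods to questions about polynomials is also known; see Arjevani and Shamir [4]. Our contribution is to attain every rate allowed by (2) with a single sequence of steps, in the nonlinear iteration and on a ball of the radius just described, and to prove the converse for samples from normal mixtures.

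## 2. The iterative procedure with variable step-size.

Let $\Theta$ be the parameter set, an open subset of the affine space on which $\sum\alpha_i=1$. Given numbers $\epsilon_1,\epsilon_2,\dots$ and a starting value $\theta^{(0)}$, we consider the procedure

$$\theta^{(k)}=\Phi_{\epsilon_k}(\theta^{(k-1)}),\qquad k=1,2,\dots.\tag{3}$$

We first recall its linearization, which is essentially in [7] and [16]. A tangent vector $v=\{\dot\alpha_i,\dot\mu_i,\dot\Sigma_i\}$ determines polynomials $q_i=\partial_v\log(\alpha_ip_i)$ of degree at most 2. These are arbitrary except for the condition $\sum\alpha_i\int q_ip_i=0$. Put $g=\partial_v\log p=\sum w_iq_i$, and define an inner product by

$$\|v\|^2=\sum_i\alpha_i\int q_i^2p_i=\sum_i\Big\{\frac{\dot\alpha_i^2}{\alpha_i}+\alpha_i\dot\mu_i^T\Sigma_i^{-1}\dot\mu_i+\frac{\alpha_i}2\operatorname{tr}\big[(\Sigma_i^{-1}\dot\Sigma_i)^2\big]\Big\}.$$

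Let $\theta^*$ solve (1), evaluate this inner product at $\theta^*$, and set $J=I-\nabla\Phi_1(\theta^*)$. Differentiating the identity

$$\frac{\partial_vL}N=\sum_i\Big\{\frac{\dot\alpha_i(A_i-\alpha_i)}{\alpha_i}+A_i\dot\mu_i^T\Sigma_i^{-1}(M_i-\mu_i)+\frac{A_i}2\operatorname{tr}\big[\Sigma_i^{-1}\dot\Sigma_i\Sigma_i^{-1}(S_i-\Sigma_i)\big]\Big\}$$

at $\theta^*$ gives $\langle v,Jv'\rangle=-\nabla^2L(v,v')/N$. Thus $J$ is self-adjoint. Furthermore,

$$\partial_v^2\log p=\sum_i w_i\,\partial_v^2\log(\alpha_ip_i)+\sum_iw_i(q_i-g)^2.$$

By (1), $N^{-1}\sum_\nu w_i(x_\nu)f(x_\nu)=\alpha_i\int fp_i$ for every polynomial $f$ of degree at most 2. Taking $f=\partial_v^2\log(\alpha_ip_i)$ and using $\partial_v^2\int p=0$, we obtain

$$\langle v,Jv\rangle=\|v\|^2-\frac1N\sum_{\nu,i}w_i(x_\nu)\big(q_i(x_\nu)-g(x_\nu)\big)^2.$$

Hence the largest eigenvalue of $J$ is 1, attained when all the $q_i$ are equal.

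We call $\theta^*$ a *regular maximum* if $\nabla^2L(\theta^*)$ is negative-definite. The spectrum of $J$ then lies in $[\lambda,1]$, where $\lambda>0$ is the gap. Let $K$ be any number such that the closed ball of radius $1/K$ about $\theta^*$ lies in $\Theta$ and

$$\Phi_1(\theta^*+e)=\theta^*+(I-J)e+E(e),\qquad\|E(e)\|\le K\|e\|^2\quad\text{for }\|e\|\le1/K.\tag{4}$$

Such a number exists because $\Phi_1$ is smooth. By (4), $\Phi_1$ contracts toward $\theta^*$ on the ball $\|e\|<\lambda/K$.

The *rate* of a procedure at $\theta^*$ is the supremum of the real numbers $\rho$ with the following property: for some $C$ and all $\theta^{(0)}$ in some neighborhood of $\theta^*$, the iterates are defined and

$$\|\theta^{(k)}-\theta^*\|\le Ce^{-\rho k}\|\theta^{(0)}-\theta^*\|,\qquad k\ge0.\tag{5}$$

A constant step-size $\epsilon\in(0,2)$ has rate $-\log\max\{|1-\epsilon|,|1-\epsilon\lambda|\}$. This is at most $\log\frac{1+\lambda}{1-\lambda}$, which is about $2\lambda$ for small $\lambda$.

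For the converse theorem we admit any *prescribed scheme*

$$\theta^{(k)}=\sum_{j<k}a_{kj}\theta^{(j)}+\sum_{j<k}b_{kj}\big(\Phi_1(\theta^{(j)})-\theta^{(j)}\big),\qquad\sum_{j<k}a_{kj}=1,\tag{6}$$

whose real coefficients may depend on $m$ and $n$, but not on $N$ or the sample. The procedure (3) is a special case.

Finally, suppose that the observations are drawn independently from a mixture with parameter $\theta^o$ and distinct components. Its *population gap* is

$$\lambda^o=\min_{\|v\|=1}\int g^2p,$$

evaluated at $\theta^o$. This is positive, because distinct normal densities are linearly independent over the polynomials. (Restrict a relation to a generic line and compare growth at infinity.) On compact subsets of $\Theta$, every derivative of $\log p(x)$ or of $w_i(x)$ is bounded by a polynomial in $|x|$, so the uniform strong law of large numbers applies. Consequently, with probability 1, for all large $N$ the equations (1) have exactly one solution $\theta_N$ in a small fixed neighborhood of $\theta^o$. This is the consistent maximum-likelihood estimate. It tends to $\theta^o$, its gap $\lambda_N$ tends to $\lambda^o$, and (4) holds at $\theta_N$ with a nonrandom $K$.

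## 3. The local convergence and optimality results.

**Theorem 1.** *Let $0<\delta<1$, and let $r:(0,1]\to(0,\infty)$ be nondecreasing, with*

$$Z=r(1)+\int_0^1r(t)\,t^{-3/2}\,dt<\infty.$$

*There are step-sizes $\epsilon_k\ge1$, depending only on $r$ and $\delta$, and a constant $c>0$, depending only on $\delta$, with the following property. For any $m$, $n$, $N$, and sample, let $\theta^*$ be a regular maximum with gap $\lambda$, and let $K$ be as in (4). If*

$$\|\theta^{(0)}-\theta^*\|\le\frac{\lambda}{16K},$$

*then all iterates of (3) lie in $\Theta$, and for every $k\ge0$,*

$$\|\theta^{(k)}-\theta^*\|\le3\exp\Big(-c\min\Big\{\frac{k\,r(\lambda)}Z,\ k^{2-\delta}\lambda\Big\}\Big)\,\|\theta^{(0)}-\theta^*\|.\tag{7}$$

*In particular, the rate at $\theta^*$ is at least $c\,r(\lambda)/Z$.*

**Theorem 2.** *Fix $m\ge2$, $n\ge1$, a prescribed scheme (6), a number $0<\tau\le1$, and a Borel function $r:(0,\tau)\to[0,\infty)$. Suppose that, for every mixture with distinct components and $\lambda^o<\tau$, the rate of the scheme at $\theta_N$ is at least $r(\lambda_N)$ with probability tending to 1. Then*

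$$\int_0^1\frac{r(\tau t)}{t^{3/2}\sqrt{1-t}}\,dt\le2\pi.\tag{8}$$

*The constant $2\pi$ cannot be lowered.*

**Corollary.** *(i) For samples from any normal mixture with distinct components, there is a nonrandom neighborhood of $\theta^o$ such that, with probability 1, for all large $N$ the procedure of Theorem 1 satisfies (7) at $\theta^*=\theta_N$ from every starting value in that neighborhood.*

*(ii) Let $m\ge2$, and let $r$ be positive and nondecreasing on $(0,1]$. The hypothesis of Theorem 2 holds for some prescribed scheme and some $\tau$ if and only if (2) holds. In that case the scheme can be taken of the form (3), with the same step-sizes for all $m$ and $n$.*

The proof of Theorem 1 rests on three lemmas. By a *word* we mean a finite sequence $(\epsilon_1,\dots,\epsilon_\ell)$ of numbers, each at least 1, which we call its letters. Its *length* is $\ell$ and its *sum* is $s=\sum\epsilon_j$. Its *segments* are the polynomials

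$$P_{j,k}(t)=\prod_{j<i\le k}(1-\epsilon_it),\qquad0\le j\le k\le\ell.$$

The $P_{0,k}$ are its *prefixes*, the $P_{j,\ell}$ are its *suffixes*, and $P_{0,\ell}$ is its *polynomial*. Write $|P|_\infty=\max_{[0,1]}|P|$. A word is *stable* if all its prefixes and suffixes satisfy $|P|_\infty\le1$ and

$$|P_{0,\ell}(t)|\le\frac1{1+st},\qquad0\le t\le1.$$

The effect of the nonlinear term in (4) on the intermediate iterates is measured by the *amplification*

$$G=\max_{1\le k\le\ell}\sum_{j=1}^k\epsilon_j|P_{j,k}|_\infty.$$

Since $P_{j,k}(0)=1$, we have $G\ge s$. We seek stable words of length $O(\sqrt s)$ for which $G$ is not much larger than $s$.

The first lemma arranges the linear factors of the Fejér kernel into a stable word. It uses the recursive splitting of Chebyshev polynomials from [14] and [1]. Related factorizations are used for diffusion equations in [9].

**Lemma 1.** *For $l\ge1$ there is a stable word $W_l$ of length $2^l-1$ and sum $(4^l-1)/3$, all of whose segments satisfy $|P|_\infty\le4^l$.*

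*Proof:* Put $t=\sin^2\phi$. For $0<a<\pi/2$, define words by concatenation:

$$V(0,a)=(1/\sin^2a),\qquad V(j,a)=V\big(j-1,\tfrac\pi2-\tfrac a2\big)\,V\big(j-1,\tfrac a2\big).$$

Let $\xi=\cos^2(a/2)$, $\eta=\sin^2(a/2)$, and $y=\sin^2(2^{j-1}\phi)$. The identity

$$(1-y/\xi)(1-y/\eta)=1-\frac{4y(1-y)}{\sin^2a}$$

shows inductively that $V(j,a)$ has polynomial $1-\sin^2(2^j\phi)/\sin^2a$. Since $\xi>1/2$, the polynomial $1-y/\xi$ of the left half is bounded in modulus by 1. By induction, so is every proper prefix of $V(j,a)$.

We claim that every segment of $V(j,a)$ satisfies

$$|P(t)|\le\max\{1,\,4^jt/\sin^2a\},\qquad 0\le t\le 1.\tag{9}$$

This is clear for $j=0$. For $j\ge1$ put $u=4^{j-1}t$, so that $y\le\min\{1,u\}$ and the required bound is $\max\{1,u/(\xi\eta)\}$. A segment within one half satisfies this bound by induction. Any other segment is a segment of the left half times a prefix of the right half. That prefix is either proper or equal to $1-y/\eta$. The product therefore has modulus at most

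$$\max\{1,u/\xi\}\cdot\max\{1,\min\{1,u\}/\eta\}\le\max\{1,u/(\xi\eta)\},$$

which proves (9).

The word $V_j=V(j,\pi/4)$ thus has length $2^j$ and polynomial $\cos(2^{j+1}\phi)$. All its prefixes are bounded by 1, and its segments are bounded by $\max\{1,2\cdot4^jt\}$. Set

$$W_1=(1),\qquad W_{l+1}=V_{l-1}V_{l-1}W_l.$$

Then $W_l$ has length $2^l-1$ and polynomial

$$F_l(t)=\prod_{j=0}^{l-1}\cos^2(2^j\phi)=\frac{\sin^2(2^l\phi)}{4^lt}\le\min\Big\{1,\frac1{4^lt}\Big\}.$$

Its sum is $-F_l'(0)=(4^l-1)/3$, and its prefixes are bounded by 1. A segment of $W_l$ is a segment of one constituent word, followed by whole constituents and a prefix of a constituent. It is therefore bounded by $4^l$.

A suffix of $W_{l+1}$ is either a suffix of $W_l$ or has modulus at most $\max\{1,4^lt/2\}F_l(t)\le1$. Finally, $F_1=1-t\le1/(1+t)$ and

$$0\le F_{l+1}=F_l(1-4^ltF_l)\le\frac{F_l}{1+4^ltF_l}.$$

By induction, $F_l\le[1+(1+4+\dots+4^{l-1})t]^{-1}$. Hence $W_l$ is stable. ∎

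The segment bound of Lemma 1 gives only $G=O(s^2)$. We improve this by nesting the words a bounded number of times. The nesting resembles the telescopic methods of Gear and Kevrekidis [8]. Because both prefixes and suffixes are bounded by 1, the losses at successive levels add instead of multiplying.

**Lemma 2.** *For every $\gamma>0$ there is a constant $\Lambda\ge1$ such that every positive integer $s$ is the sum of a stable word with length at most $\Lambda\sqrt s$ and amplification at most $\Lambda s^{1+\gamma}$.*

*Proof:* Let $b=2^l\ge8$, and write $W_l=(\omega_1,\dots,\omega_{b-1})$. Its sum $\sigma=(b^2-1)/3$ is at least $2b$. Put $\beta=\sigma+2b+1$, so that $b^2\le3\beta$.

Given a stable word $U$ with sum $s$ and polynomial $F$, form

$$U'=UU\,(s\omega_1)\,UU\,(s\omega_2)\cdots UU\,(s\omega_{b-1})\,UU\,U.$$

This word contains $2b+1$ copies of $U$ and has sum $\beta s$. We call the $s\omega_j$ its *new letters*, and we put $u=st$.

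By Chebyshev's inequality [6, §5.1], a polynomial $P$ of degree at most $d$ satisfies $|P(u)|\le|P|_\infty T_d(2u-1)$ for $u\ge1$, where $T_d$ is the Chebyshev polynomial. Also $4u\le(1+u)^2$. Hence, for $0\le t\le1$,

$$|P(u)|\le|P|_\infty\max\{1,4u\}^d,\qquad\max\{1,4u\}\,F(t)^2\le1.\tag{10}$$

*Stability.* A prefix of $U'$ with $d$ new letters is the product of a prefix of $W_l$ evaluated at $u$, at least $2d$ factors $F(t)$, and a prefix of $U$. By (10), it is bounded by 1. The same argument applies to the suffixes of $U'$. It also applies to the suffixes of the word obtained by deleting the last copy of $U$.

The polynomial of $U'$ is $F_l(u)F(t)^{2b+1}$. For $u\le1$ its modulus is at most

$$(1+\sigma u)^{-1}(1+u)^{-2b-1}\le(1+\beta u)^{-1}.$$

For $u>1$, apply (10) to $(1+\sigma u)F_l(u)$, which has degree $b$ and is bounded by 1 on $[0,1]$. The modulus is then at most

$$\frac1{(1+\sigma u)(1+u)}\le\frac1{1+(2\sigma+1)u}\le\frac1{1+\beta u}.$$

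Thus $U'$ is stable.

*Amplification.* For any word, let

$$H=\sum_{j=1}^\ell\epsilon_j\,|tP_{j,\ell}(t)|_\infty.$$

If a letter of $U'$ lies outside the last copy of $U$, the suffix following it has modulus at most $|F(t)|$, by the observation on deleting that copy. Since $t|F(t)|\le1/s$,

$$H(U')\le H(U)+\beta.\tag{11}$$

Now fix a position $k$ in $U'$ and consider $\sum_{j\le k}\epsilon_j|P_{j,k}|_\infty$. The positions $j$ lying in the same copy of $U$ as $k$, if any, contribute at most $G(U)$. For any other $j$, suppose that $P_{j,k}$ contains $d$ new letters. These form a segment of $W_l$ evaluated at $u$, of modulus at most $b^2\max\{1,4u\}^d$. There are two cases.

- If $j$ is the position of a new letter, then $P_{j,k}$ contains at least $2d$ whole copies of $U$, and any partial copy is a prefix. By (10), $|P_{j,k}|_\infty\le b^2$.
- If $j$ lies in a copy of $U$, let $Q_j$ be the suffix of that copy following $j$. Besides $Q_j$, the segment contains at least $2(d-1)$ whole copies and possibly a prefix. By (10), $|P_{j,k}(t)|\le b^2(1+4st)|Q_j(t)|$.

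Summing over $j$ gives

$$G(U')\le G(U)+b^2\big[\beta s+4s(2b+1)H(U)\big]\le G(U)+3\beta^2s\,[1+4H(U)].\tag{12}$$

*Iteration.* Fix an integer $D\ge2/\gamma$. Begin with the word $(1)$, for which $s=G=H=1$, and apply the construction $D$ times with the same $b$. Each application multiplies the length by at most $3b$. After $i$ applications the sum is $\beta^i$, and $H\le1+i\beta$ by (11). By (12), the final word is stable and has

$$s=\beta^D,\qquad\ell\le(3b)^D\le27^{D/2}\sqrt s,\qquad G\le16D^2\beta^{D+2}\le16D^2s^{1+\gamma}.$$

As $b$ runs through $8,16,32,\dots$, these sums, preceded by 1, form a sequence of integers whose successive ratios lie between 2 and $38^D$. Expand a given integer $s$ greedily in terms of this sequence, so that each term is used at most $38^D$ times, and concatenate the corresponding words.

A concatenation of stable words is stable. Its amplification is at most its sum plus the largest amplification of a constituent, because a segment running from one constituent into another is a product of a suffix, whole polynomials, and a prefix. Its length is bounded by a geometric series whose sum is a constant, depending on $D$, times $\sqrt s$. ∎

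**Lemma 3.** *Let $\theta^*$ be a regular maximum. Apply the steps of a stable word, with sum $s$ and amplification $G$, starting from $\theta^*+e_0$. Suppose that*

$$16K\|e_0\|\le\min\{\lambda,1/G\}.$$

*Then the successive errors satisfy $\|e_k\|\le2\|e_0\|$, the iterates lie in $\Theta$, and the final error satisfies*

$$\|e_\ell\|\le\exp\big(-\tfrac14\min\{1,s\lambda\}\big)\|e_0\|.$$

*Proof:* As long as (4) applies, $e_k=(I-\epsilon_kJ)e_{k-1}+\epsilon_kE(e_{k-1})$. Therefore

$$e_k=P_{0,k}(J)e_0+\sum_{j=1}^k\epsilon_jP_{j,k}(J)E(e_{j-1}).$$

Since $J$ is self-adjoint, $\|P(J)\|\le\max_{[\lambda,1]}|P|$ for every polynomial $P$. If $\|e_j\|\le2\|e_0\|$ for all $j<k$, it follows that

$$\|e_k\|\le\|e_0\|+4GK\|e_0\|^2\le2\|e_0\|<1/K.$$

This proves the first two assertions by induction.

For $k=\ell$, the segments in the sum are suffixes. Put $a=\min\{1,s\lambda\}$. Since $s\le G$, the hypothesis gives $4sK\|e_0\|\le a/4$. Stability now yields

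$$\|e_\ell\|\le\Big(\frac1{1+s\lambda}+4sK\|e_0\|\Big)\|e_0\|\le\Big(1-\frac a2+\frac a4\Big)\|e_0\|\le e^{-a/4}\|e_0\|.\qquad∎$$

*Proof of Theorem 1:* Take $\gamma=\delta/2$. For $l\ge0$, let $U_l$ be the word of Lemma 2 with sum $4^l$; thus $U_0=(1)$. Put $r_l=r(\min\{1,4^{1-l}\})$. For $l\ge2$, monotonicity gives

$$2^lr_l\le2\int_{4^{1-l}}^{4^{2-l}}r(t)\,t^{-3/2}\,dt,$$

so that $\sum_{l\ge0}2^lr_l\le3Z$.

Choose $B\ge1$, depending only on $\delta$, such that

$$\Lambda4^{(1+\gamma)l}\,\lambda\,\exp\Big(-\frac B4\,4^{\gamma(l-1)}\min\{1,4^{l-1}\lambda\}\Big)\le1\tag{13}$$

for all $l\ge1$ and $0<\lambda\le1$. This is possible for the following reason. If $4^{l-1}\lambda\le1$, the inequality $e^{-x}\le1/x$ bounds the left side by $4^{2+\gamma}\Lambda/B$. Otherwise the left side is at most $\Lambda4^{(1+\gamma)l}\exp(-B4^{\gamma(l-1)}/4)$, which tends to zero uniformly in $l$ as $B\to\infty$.

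Let $Y_h=B2^{(1+\delta)h}$. The sequence of step-sizes is the concatenation of stages $h=0,1,2,\dots$, where stage $h$ consists of

1. $\lceil Y_hr_l/(3Z)\rceil$ copies of $U_l$, for each $l=0,\dots,h$, followed by
2. $\lceil B4^{\gamma h}\rceil$ further copies of $U_h$.

This sequence depends only on $r$ and $\delta$. Since $U_l$ has length at most $\Lambda2^l$, stage $h$ has length at most $\Lambda(2Y_h+3\cdot2^h)\le5\Lambda Y_h$.

We show by induction that Lemma 3 applies to each word in turn. Suppose that it has applied to all preceding words, and let $e$ be the current error. The errors at the ends of words have not increased, so $16K\|e\|\le\lambda$. This suffices if the next word is $U_0$, for which $G=1$. If the next word is $U_l$ with $l\ge1$, then stage $l-1$ has been completed. The second part of that stage alone gives

$$16K\|e\|\le\lambda\exp\Big(-\frac B4\,4^{\gamma(l-1)}\min\{1,4^{l-1}\lambda\}\Big).$$

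By (13), this is at most $1/G(U_l)$, and the induction is complete. In particular, all iterates lie in $\Theta$.

Next we estimate the reduction of the error during stage $h$. If $4^h\lambda\ge1$, let $l\le h$ be the least index with $4^l\lambda\ge1$. Then $r_l\ge r(\lambda)$, and the copies of $U_l$ multiply the error by at most $\exp(-Y_hr(\lambda)/(12Z))$. If $4^h\lambda<1$, the second part of the stage multiplies the error by at most $\exp(-B2^{(2+\delta)h}\lambda/4)$. Hence, if $h$ is the last stage completed by time $k$,

$$\|\theta^{(k)}-\theta^*\|\le2\exp\Big(-\frac1{12}\min\Big\{\frac{Y_hr(\lambda)}Z,\ 2^{(2+\delta)h}\lambda\Big\}\Big)\|\theta^{(0)}-\theta^*\|.$$

Here $k\le5\Lambda\sum_{j\le h+1}Y_j\le40\Lambda Y_h$. Since $(1+\delta)(2-\delta)\le2+\delta$, we also have $k^{2-\delta}\le(40\Lambda B)^2\,2^{(2+\delta)h}$. This gives (7) with $c=1/[12(40\Lambda B)^2]$.

If no stage has been completed, then $k\le5\Lambda B$ and the error has at most doubled. Since $3e^{-ck^2}\ge2$ for such $k$, (7) holds in this case too. The assertion about the rate follows because $2-\delta>1$. ∎

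*Proof of Theorem 2:* By induction in (6), the derivative of $\theta^{(k)}$ with respect to $\theta^{(0)}$ at a regular maximum is $P_k(J)$. Here $P_k$ is a polynomial determined by the scheme, with degree at most $k$ and $P_k(0)=1$. An estimate (5) implies $|P_k(\lambda)|\le Ce^{-\rho k}$, because $\lambda$ is an eigenvalue of $J$. The rate is therefore less than $r(\lambda)$ whenever $\lambda$ belongs to the Borel set

$$\mathcal B=\Big\{t\in(0,\tau):\ \limsup_{k\to\infty}\frac1k\log|P_k(t)|>-r(t)\Big\}.$$

We shall show that $\mathcal B$ has measure zero. Inequality (8) then follows from the lemma in the Appendix, applied to $P_k(\tau t)$.

Fix a unit vector $z\in\mathbb R^n$. For $\Delta>0$, let $\theta^o(\Delta)$ be given by $\alpha_i=1/m$, $\mu_i=i\Delta z$, and $\Sigma_i=I$. Its population gap $\lambda^o(\Delta)$ is continuous in $\Delta$.

As $\Delta\to0$, $\lambda^o(\Delta)\to0$. Indeed, for a unit vector $v$ which changes only the weights, $g$ is bounded and tends pointwise to $\sum\alpha_iq_i=0$. As $\Delta\to\infty$, $\lambda^o(\Delta)\to1$. Indeed, for $\|v\|=1$,

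$$0\le 1-\int g^2p=\sum_{i<j}\int w_iw_j(q_i-q_j)^2p\le\sum_{i<j}\int(q_i-q_j)^2\sqrt{p_ip_j},$$

and the last sum is bounded, uniformly in $v$, by a polynomial in $\Delta$ times $e^{-\Delta^2/8}$.

Suppose that $\mathcal B\cap[t_1,t_2]$ has measure $\eta>0$ for some $0<t_1<t_2<\tau$. Choose a compact interval $\mathcal I\subset(0,\infty)$ on which $\lambda^o<\tau$, such that $\lambda^o<t_1$ at one endpoint and $\lambda^o>t_2$ at the other. Realize the samples for all $\Delta\in\mathcal I$ on one probability space by

$$x_\nu(\Delta)=i_\nu\Delta z+\xi_\nu,$$

where the $i_\nu$ are uniform on $\{1,\dots,m\}$, the $\xi_\nu$ are standard normal, and all are independent.

On compact sets, the derivatives of $\log p(x_\nu(\Delta))$ with respect to $(\theta,\Delta)$ are bounded by polynomials in $|\xi_\nu|$. Thus, with probability 1, $L/N$ and its derivatives through order three converge to their expectations uniformly on compact sets. By the implicit function theorem, for large $N$ the estimate $\theta_N(\Delta)$ is continuously differentiable on $\mathcal I$, and it converges to $\theta^o(\Delta)$ uniformly together with its derivative.

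Now $\lambda_N(\Delta)$ is the minimum over $v\ne0$ of $-\nabla^2L(v,v)/(N\|v\|^2)$ at $\theta_N(\Delta)$. It therefore converges uniformly to $\lambda^o(\Delta)$, and for large $N$ it is Lipschitz on $\mathcal I$ with a nonrandom constant $C_0$. For large $N$ its range contains $[t_1,t_2]$. It follows that

$$\operatorname{meas}\{\Delta\in\mathcal I:\lambda_N(\Delta)\in\mathcal B\}\ge\eta/C_0$$

for all large $N$, with probability 1. By Fubini's theorem and Fatou's lemma,

$$\liminf_{N\to\infty}\int_{\mathcal I}\Pr\{\lambda_N(\Delta)\in\mathcal B\}\,d\Delta\ge\eta/C_0.$$

By hypothesis, however, the integrand tends to zero for each $\Delta$. This contradicts the bounded convergence theorem. Hence $\mathcal B$ has measure zero, and (8) is proved.

Finally, the procedure with $\epsilon_k\equiv1$ has rate $r(\lambda)=-\log(1-\lambda)$. For this $r$ and $\tau=1$, the substitution $t=1/(1+x^2)$ turns the left side of (8) into $\int_{-\infty}^\infty\log(1+x^{-2})\,dx=2\pi$. ∎

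*Proof of the Corollary:* Part (i) follows from Theorem 1, since $\theta_N\to\theta^o$, $\lambda_N\to\lambda^o>0$, and $K$ can be taken nonrandom.

In (ii), necessity follows from (8). For sufficiency, apply Theorem 1 with $\delta=1/2$ to the function $\min\{r(t),r(\tau)\}$. By (2) and dominated convergence, the corresponding $Z$ tends to zero with $\tau$. Choose $\tau$ so that $Z\le c$. The rate is then at least $r(\lambda)$ at every regular maximum with $\lambda<\tau$. If $\lambda^o<\tau$, then $\theta_N$ is such a maximum with probability tending to 1. ∎

## 4. Concluding remarks.

The function $r(t)=\sqrt t/\log^a(e/t)$, $a\ge0$, satisfies (2) exactly when $a>1$. With such a choice, Theorem 1 reduces the error by a factor $\eta\le1/2$ within

$$O\Big(\lambda^{-1/2}\log^a(e/\lambda)\log(1/\eta)+\big(\lambda^{-1}\log(1/\eta)\big)^{1/(2-\delta)}\Big)$$

iterations, where the constant depends only on $a$ and $\delta$. Each iteration requires one evaluation of (1), and no earlier iterate is stored. The second term reflects the delay which we impose before long words are used. We do not know whether it can be removed without shrinking the ball of starting values.

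Unbounded step-sizes are necessary for this acceleration. If $|\epsilon_k|\le C$, then $|P_k(\lambda)|\ge(1-C\lambda)^k$ for $\lambda<1/C$, so the rate is $O(\lambda)$. Also, no argument based on (4) alone can give a radius larger than $\lambda/K$: the scalar map $e\mapsto(1-\lambda)e+Ke^2$ has a second fixed point at that distance.

Since $\epsilon_k\equiv1$ gives equality in (8), no prescribed scheme can guarantee at least its rate at every gap and a better rate on a set of gaps of positive measure. The gain for overlapping components must be paid for at larger gaps.

The results also hold for the EM map itself, in which (1.c) is centered at $M_i$. That map differs from $\Phi_1$ by the terms $(M_i-\mu_i)(M_i-\mu_i)^T$, which are of second order at $\theta^*$.

Theorem 1 is local and assumes exact arithmetic. We have not tried to optimize the constant $c$, which is very small when $\delta$ is small. Theorem 2 does not restrict methods whose coefficients are computed from the data, such as Newton's method or those of [10], [12], and [18].

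## Appendix

We prove here the inequality used in Theorem 2. It is a form of the necessary condition for fast decreasing polynomials in [11]. We give a proof because we need the exact constant and have only an almost-everywhere hypothesis, with no uniformity in $t$.

**Lemma.** *Let $P_k$ be polynomials of degree at most $k$ with $P_k(0)=1$. Let $r\ge0$ be measurable, and suppose that $\limsup_k k^{-1}\log|P_k(t)|\le-r(t)$ for almost every $t\in(0,1)$. Then*

$$\int_0^1\frac{r(t)}{t^{3/2}\sqrt{1-t}}\,dt\le2\pi.$$

*Proof:* For large $k$, $|P_k|\le e^k$ on a subset of $[0,1]$ of measure at least $1/2$. By the Remez inequality [6, §5.1], a polynomial of degree at most $k$ which is bounded by 1 on such a set is bounded by $T_k(3)\le6^k$ on $[0,1]$. Hence the functions $k^{-1}\log|P_k|$ are uniformly bounded above on $[0,1]$.

Put $f_k(z)=P_k(1/(1+z^2))$. The function $f_k(z)\big((z-i)/(z+i)\big)^k$ is bounded and analytic in the upper half-plane, and it has modulus $|f_k|$ on the real axis. Therefore, for $\operatorname{Im}z>0$ and $z\ne i$,

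$$\log|f_k(z)|\le k\log\Big|\frac{z+i}{z-i}\Big|+\int_{-\infty}^\infty\Pi(z,x)\log|f_k(x)|\,dx,\qquad\Pi(z,x)=\frac{\operatorname{Im}z}{\pi|z-x|^2}.$$

On the other hand, $f_k$ is even and analytic for $|z|>1$, including at infinity, where it equals 1. The sub-mean-value inequality gives

$$0\le\int_0^\pi\log|f_k(Re^{i\phi})|\,d\phi,\qquad R>1.$$

Combine these two inequalities, divide by $k$, and let $k\to\infty$. The measure $\Pi(Re^{i\phi},x)\,dx\,d\phi$ is finite, so the uniform upper bound permits the use of Fatou's lemma for upper limits. We obtain

$$\int_0^\pi\!\!\int_{-\infty}^\infty\Pi(Re^{i\phi},x)\,r\Big(\frac1{1+x^2}\Big)\,dx\,d\phi\le\int_0^\pi\log\Big|\frac{Re^{i\phi}+i}{Re^{i\phi}-i}\Big|\,d\phi.$$

Now multiply by $R$ and let $R\to\infty$. The right side tends to $\int_0^\pi2\sin\phi\,d\phi=4$, and $R\,\Pi(Re^{i\phi},x)\to(\sin\phi)/\pi$. By Fatou's lemma,

$$\int_{-\infty}^\infty r\Big(\frac1{1+x^2}\Big)\,dx\le2\pi.$$

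The substitution $t=1/(1+x^2)$ gives the assertion. ∎

## BIBLIOGRAPHY

1. N. Agarwal, S. Goel, and C. Zhang, "Acceleration via fractal learning rate schedules," Proc. 38th International Conference on Machine Learning, 2021.

2. J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging I: multi-step descent and the silver stepsize schedule," arXiv:2309.07879.

3. J. M. Altschuler and P. A. Parrilo, "Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule," arXiv:2412.05790.

4. Y. Arjevani and O. Shamir, "On the iteration complexity of oblivious first-order optimization algorithms," Proc. 33rd International Conference on Machine Learning, 2016.

5. X. Bing, D. Kong, and B. Li, "Convergence and optimality of the EM algorithm under multi-component Gaussian mixture models," arXiv:2509.08237.

6. P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, New York, 1995.

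7. A. P. Dempster, N. M. Laird, and D. B. Rubin, "Maximum likelihood from incomplete data via the EM algorithm," J. Roy. Statist. Soc. B 39 (1977), pp. 1–38.

8. C. W. Gear and I. G. Kevrekidis, "Telescopic projective methods for parabolic differential equations," J. Comput. Phys. 187 (2003), pp. 95–109.

9. S. Grewenig, J. Weickert, and A. Bruhn, "From box filtering to fast explicit diffusion," Pattern Recognition (Proc. DAGM), Springer, 2010.

10. Y. He and C. Liu, "The dynamic ECME algorithm," arXiv:1004.0524.

11. K. G. Ivanov and V. Totik, "Fast decreasing polynomials," Constr. Approx. 6 (1990), pp. 1–20.

12. M. Jamshidian and R. I. Jennrich, "Conjugate gradient acceleration of the EM algorithm," J. Amer. Statist. Assoc. 88 (1993), pp. 221–228.

13. J. Kwon and C. Caramanis, "The EM algorithm gives sample-optimality for learning mixtures of well-separated Gaussians," arXiv:2002.00329.

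14. V. I. Lebedev and S. A. Finogenov, "Ordering of the iterative parameters in the cyclical Chebyshev iterative method," USSR Comput. Math. Math. Phys. 11, no. 2 (1971), pp. 155–170.

15. B. C. Peters, Jr., and H. F. Walker, "An iterative procedure for obtaining maximum-likelihood estimates of the parameters for a mixture of normal distributions," Report 43, Department of Mathematics, University of Houston, NASA CR-144463, 1975.

16. B. C. Peters, Jr., and H. F. Walker, "An iterative procedure for obtaining maximum-likelihood estimates of the parameters for a mixture of normal distributions," SIAM J. Appl. Math. 35 (1978), pp. 362–378.

17. R. A. Redner and H. F. Walker, "Mixture densities, maximum likelihood and the EM algorithm," SIAM Review 26 (1984), pp. 195–239.

18. R. Varadhan and C. Roland, "Simple and globally convergent methods for accelerating the convergence of any EM algorithm," Scand. J. Statist. 35 (2008), pp. 335–353.

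19. L. Xu, "Comparative analysis on convergence rates of the EM algorithm and its two modifications for Gaussian mixtures," Neural Processing Letters 6 (1997), pp. 69–76.

20. D. Young, "On Richardson's method for solving linear systems with positive definite matrices," J. Math. and Phys. 32 (1953), pp. 243–255.

21. Z. Zhang, J. D. Lee, S. S. Du, and Y. Chen, "Anytime acceleration of gradient descent," arXiv:2411.17668.
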